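# On the exact order of sensitivity of matrix exponential discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** Shi, Luo and Wu showed that a perturbation of size $\varepsilon$ in the data matrix $X$ moves the subspace computed by a matrix exponential discriminant method, to first order, by at most a multiple of $\varepsilon/(\delta\,\sigma_{\min}(X))$, where $\delta$ is a spectral gap. We improve this theorem in two ways, keeping the graph matrices fixed as they do. First, we replace the product of the reciprocal gap and $1/\sigma_{\min}(X)$ by a sum, with explicit constants and no remainder. Second, we give two computable numbers $\kappa$ and $\nu$ such that the worst-case error, capped at one, is at most an absolute constant times $\min\{1,\kappa\varepsilon+\nu\varepsilon^2\}$. For exponential discriminant analysis (EDA) of undersampled data, we prove a matching lower bound for every data matrix with a spectral gap and every $\varepsilon$. The two bounds agree up to absolute constants if the reduced dimension is the number of classes minus one, or if one scatter matrix has stable rank at least two. Otherwise they agree up to an explicit data-dependent factor. The quadratic term cannot be omitted.

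**Keywords** Dimensionality reduction · Matrix exponential · Eigenspace perturbation · Condition number · Stability analysis

**Mathematics Subject Classification** 65F15 · 65F35

## 1 Introduction

When the dimension $d$ of the data exceeds the number $n$ of samples, the scatter matrices of discriminant analysis are singular. EDA [17] avoids this difficulty by exponentiating them, and the idea extends to general graph embeddings [15]. Given $X\in\mathbb R^{d\times n}$ and positive semidefinite graph matrices $F,H$, one normalizes $XFX^T$ and $XHX^T$ in the Frobenius norm. The data are then projected onto the dominant $r$-dimensional eigenspace $V$ of the pair of exponentials.

Shi, Luo and Wu [8] reduced this eigenproblem to order $n$ by a QR decomposition and studied the stability of the result. Suppose that $\|X\|_F=1$, that $X$ and $\underline X=X+E$ have full column rank, and that $\|E\|_F=\varepsilon$. Their main theorem [8, Theorem 4.3] reads

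$$
\|\sin\Theta(V,\underline V)\|_F\le\Big(\frac{8e^2\chi^2}{\delta}+\frac{\sqrt2}{\sigma_{\max}(X)}\Big)\frac{\varepsilon}{\sigma_{\min}(X)}+\mathcal O\Big(\frac{\varepsilon^2}{\sigma_{\min}^2(X)}\Big).\tag{1.1}
$$

Here $\delta$ is a chordal gap of the reduced problem and $\chi\ge1$ is defined in Sect. 2. We have undone their scaling of the sine by $1/\sqrt2$ and given two auxiliary constants their most favourable value. They note that the bound may be pessimistic, and their experiments remain stable when $\varepsilon>\sigma_{\min}(X)$.

The closest other work is the following. Wu et al. [16] related the largest angle between $V$ and $\underline V$ to the distances used by the nearest neighbour classifier. Methods preceded by PCA, which we do not consider, are analysed in [9]. The classical bounds for eigenspaces [2, 10, 11] have been refined by relative perturbation theory [5, 6, 7, 12] and by perturbation series [14]. Our proof borrows the use of multiplicative perturbations from [7, 12]. To our knowledge, none of these works determines the worst-case error of an exponential method for a given data matrix.

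Our first contribution, Theorem 3.1, replaces the right-hand side of (1.1) by $(50\chi/g'+1/\sigma_{\min}(X))\,\varepsilon$, where $g'$ is the unperturbed gap of the reduced problem. For the unreduced problem, $\sigma_{\min}(X)$ does not appear and no rank assumption is needed.

The second and main contribution is Theorem 4.1. Consider EDA with $K$ classes, $d>n$ and a positive spectral gap. If $r=K-1$, or if one scatter matrix has stable rank at least two, then

$$
\sup_{\|E\|_F\le\varepsilon}\min\{1,\|\sin\Theta(V,\underline V)\|\}\asymp\min\{1,\kappa\varepsilon+\nu\varepsilon^2\}\qquad\text{for all }\varepsilon>0,
$$

with absolute constants. This holds in the 2-norm and in the Frobenius norm, each with its own $\kappa$. The upper bound holds for all $F$ and $H$. A lower bound, with two explicit loss factors, holds whenever $d>n$ and their ranges intersect trivially. As a consequence, EDA with $r=K-1$ and linearly independent samples also obeys a bound that contains no gap.

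Sect. 2 gives the definitions and three lemmas. Sect. 3 proves the explicit bound, and Sect. 4 the main theorem. Sect. 5 presents two examples, and Sect. 6 concludes.

We write $\|\cdot\|=\|\cdot\|_2$, $\langle U,Z\rangle=\operatorname{tr}(U^TZ)$, and $\|U\|_4=\|UU^T\|_F^{1/2}$ for the Schatten 4-norm. Thus $\|U\|\le\|U\|_4\le\|U\|_F$ and $\|UZ\|_F\le\|U\|_4\|Z\|_4$. The symbols $c$, $C$, $\lesssim$, $\asymp$ and $\mathcal O$ involve only absolute constants, and $\mathcal O_\star(t)$ denotes a matrix with $\|\cdot\|_\star\lesssim t$. Perturbed quantities are underlined. A matrix and its column space share a symbol.

## 2 Preliminaries

### 2.1 The exponential framework

Write $F=L_FL_F^T$ and $H=L_HL_H^T$, where $L_F$ and $L_H$ have full column ranks $p$ and $q$. The matrices $F,H$ are not perturbed, and all scatter matrices are assumed nonzero. Put

$$
a^2=\frac{\|F\|}{\|XFX^T\|_F},\qquad b^2=\frac{\|H\|}{\|XHX^T\|_F},\qquad \chi=\max\{a,b\},
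$$

$$
L=\big[L_F/\|L_F\|,\ L_H/\|L_H\|\big],\qquad \Omega=\operatorname{diag}(aI_p,bI_q),\qquad [P,Q]=XL\Omega .
$$

Then $\|P\|_4=\|Q\|_4=1$, and $A=PP^T$ and $B=QQ^T$ are the normalized scatter matrices. With $[E_P,E_Q]=EL$, we have

$$
\underline P=\frac{P+aE_P}{\|P+aE_P\|_4},\qquad \underline Q=\frac{Q+bE_Q}{\|Q+bE_Q\|_4}.\tag{2.1}
$$

Let $\ell=\min_{\|z\|=1}\|Lz\|$. It is positive exactly when the ranges of $F$ and $H$ intersect trivially. In EDA, $F$ and $H$ are orthogonal projectors of ranks $K-1$ and $n-K$ with $FH=0$; see [8, (2.12)]. Hence $\ell=1$ for EDA.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the pair $(e^A,e^B)$. They lie in $[e^{-1},e]$. Choose $W=[w_1,\dots,w_d]=[W_1,W_2]$, where $W_1$ has $r$ columns, such that

$$
W^Te^BW=I,\qquad W^Te^AW=\operatorname{diag}(\lambda_1,\dots,\lambda_d)=\operatorname{diag}(\Lambda_1,\Lambda_2).
$$

The singular values of $W$ lie in $[e^{-1/2},1]$. Let $V$ be an orthonormal basis of $\operatorname{span}\{W_1\}$, and assume that $g=\lambda_r-\lambda_{r+1}>0$. For $\star\in\{2,F\}$ the worst-case error is

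$$
\omega_\star(\varepsilon)=\sup_{\|E\|_F\le\varepsilon}\min\{1,\|\sin\Theta(V,\underline V)\|_\star\}.
$$

If $\underline V$ is not unique, the supremum includes all choices.

### 2.2 The sensitivity parameters

Let $\psi(t)=((e^t-1)/t)^{1/2}$ and $\Psi(P)=P\psi(P^TP)$. With $\widehat P=\Psi(P)$ and $\widehat Q=\Psi(Q)$, we have $e^A=I+\widehat P\widehat P^T$ and $e^B=I+\widehat Q\widehat Q^T$. Define

$$
\mu=\tfrac12(\lambda_r+\lambda_{r+1}),\qquad Y=[\widehat P,\widehat Q],\qquad J=\operatorname{diag}(I_p,-\mu I_q),
$$

$$
T=e^A-\mu e^B=(1-\mu)I+YJY^T,\qquad S=J-JY^TT^{-1}YJ .
$$

Then $W^TTW=D=\operatorname{diag}(D_1,-D_2)$, where $D_1,D_2\succeq\frac g2I$ are diagonal. In particular $\|T^{-1}\|\le2/g$. Let $\mathcal R(U)$ be the solution $G$ of $D_2G+GD_1=U$, so that $\mathcal R$ divides the entry indexed by $j>r\ge i$ by $\lambda_i-\lambda_j$. Our parameters are

$$
\kappa=\kappa_2=\|T^{-1}YJ\Omega\|,\qquad \nu=\|\Omega S\Omega\|/g,\qquad \kappa_F=\kappa+a\|AP\|_F\,\zeta_A+b\|BQ\|_F\,\zeta_B,
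$$

where $\zeta_A=\|\mathcal R(W_2^TAe^AW_1)\|_F\le e/g$ and $\zeta_B$ is defined likewise. The last two terms of $\kappa_F$ account for the renormalization in (2.1). Finally, put

$$
\phi_\star(\varepsilon)=\kappa_\star\varepsilon+\nu\varepsilon^2,\qquad
\tau=\begin{cases}1,&1\in\{\lambda_r,\lambda_{r+1}\},\\[2pt] 1-\frac12\|A+B\|,&\text{otherwise.}\end{cases}
$$

We have $\tau>0$, since $\|A+B\|=2$ forces $A=B$ and hence $g=0$. None of these quantities depends on the choice of $W$.

Since $\|T\|\lesssim1$, the identities $YJ\Omega=T(T^{-1}YJ\Omega)$ and $\Omega J\Omega=\Omega S\Omega+(T^{-1}YJ\Omega)^TT(T^{-1}YJ\Omega)$ give

$$
a\|\widehat P\|+b\|\widehat Q\|\lesssim\kappa,\qquad \chi^2\lesssim\kappa^2+\nu .\tag{2.2}
$$

### 2.3 Three lemmas

Let $\Psi'_P$ be the Fréchet derivative of $\Psi$ at $P$. Let $h(t)=e^t/\psi(t)$, which takes values in $[1,e]$ on $[0,1]$.

**Lemma 2.1** *We have $\Psi(\underline P)-\Psi(P)=\Psi'_P[\underline P-P]+\mathcal O_F(\|\underline P-P\|_4^2)$. The operator $\Psi'_P$ is self-adjoint with spectrum in $[1,e]$, and $\Psi_P'[k(A)P]=h(A)k(A)P$ for every function $k$.*

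*Proof* The function $\psi$ is analytic for $|t|<2\pi$, and $\|P\|,\|\underline P\|\le1$. Expand $\Psi$ in its power series. Each term of the Taylor remainder contains two factors $\underline P-P$, so the first claim follows from $\|UZ\|_F\le\|U\|_4\|Z\|_4$.

The odd function $f(s)=s\psi(s^2)$ has $f'(s)=h(s^2)$. It maps $\left[\begin{smallmatrix}0&P\\P^T&0\end{smallmatrix}\right]$ to the same block matrix formed from $\Psi(P)$. In an eigenbasis, its derivative multiplies entries by divided differences of $f$ [1, Chap. V], and these lie in $[1,e]$. This proves the second claim. The direction $k(A)P$ changes only the singular values of $P$, which gives the third. □

The proof of the next lemma is Cotlar's classical argument for triangular truncation; cf. [4].

**Lemma 2.2** *For $\star\in\{4,F\}$,*

$$
\|\mathcal R(U)\|_\star\le\|U\|_\star/g,\qquad \|\mathcal R(UD_1)\|_\star\le2\|U\|_\star,\qquad\|\mathcal R(D_2U)\|_\star\le2\|U\|_\star .
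$$

*Proof* The first bound follows from $\mathcal R(U)=\int_0^\infty e^{-tD_2}Ue^{-tD_1}dt$. The other two hold entrywise when $\star=F$.

Let $x_i$ and $y_j$ be the diagonal entries of $D_1$ and $D_2$. Let $U_\theta$ retain the entries $(j,i)$ of $U$ with $x_i/(x_i+y_j)>\theta$, and let $U'_\theta=U-U_\theta$. Then $\mathcal R(UD_1)=\int_0^1U_\theta\,d\theta$ and $\mathcal R(D_2U)=\int_0^1U'_\theta\,d\theta$.

The $(i,k)$ entry of $\Xi=U_\theta^TU_\theta'$ vanishes unless $x_i>x_k$. Hence $\|\Xi+\Xi^T\|_F=\|\Xi-\Xi^T\|_F$. For $Z=U_\theta-U'_\theta$ we have

$$
U^TU-Z^TZ=2(\Xi+\Xi^T),\qquad Z^TU-U^TZ=2(\Xi-\Xi^T).
$$

Thus $\|Z\|_4^2\le\|U\|_4^2+2\|U\|_4\|Z\|_4$, that is, $\|Z\|_4\le(1+\sqrt2)\|U\|_4$. The claim follows because $U_\theta$ and $U_\theta'$ equal $(U\pm Z)/2$. □

The third lemma adapts Stewart's fixed point method [10] to perturbations that are partly multiplicative.

**Lemma 2.3** *Let $M,N$ be symmetric and $\|\Delta\|_4+\|M\|_4+\|N\|_4/g\le\eta\le c$. Then the pair $\big((I+\Delta)^TD(I+\Delta)+N,\ I+M\big)$ has $r$ positive and $d-r$ negative eigenvalues. The eigenspace of the positive ones is spanned by $\left[\begin{smallmatrix}I\\G\end{smallmatrix}\right]$, where*

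$$
G=\mathcal R\big((\Delta^TD+D\Delta+N)_{21}-M_{21}D_1\big)+\mathcal O_F(\eta^2).
$$

*Proof* Congruence by $(I+\Delta)^{-1}=I-\Delta+\mathcal O_F(\eta^2)$ gives the pair $(D+N',I+M')$, with

$$
N'=N+\mathcal O_F(g\eta^2),\qquad M'=M-\Delta-\Delta^T+\mathcal O_F(\eta^2).
$$

For $\|G'\|_4,\|\Gamma\|_4\le1$, put $\mathcal M=[-\Gamma,I]M'\left[\begin{smallmatrix}I\\G'\end{smallmatrix}\right]$, and define $\mathcal N$ from $N'$ in the same way. By Lemma 2.2, the map

$$
(G',\Gamma)\mapsto\big(\mathcal R(\mathcal N-\mathcal MD_1),\ \mathcal R(\mathcal N+D_2\mathcal M)\big)
$$

has values $\mathcal O_4(\eta)$ and Lipschitz constant $\mathcal O(\eta)$. It therefore has a fixed point, which satisfies

$$
\Gamma-G'=\mathcal M,\qquad \Gamma D_1+D_2G'=\mathcal N,\qquad G'=\mathcal R(N'_{21}-M'_{21}D_1)+\mathcal O_F(\eta^2).
$$

The first two equations say that congruence by $\left[\begin{smallmatrix}I&-\Gamma^T\\G'&I\end{smallmatrix}\right]$ makes both $I+M'$ and $D+N'$ block diagonal. By the second equation, the blocks of $D+N'$ are

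$$
D_1-G'^TD_2G'+\mathcal O_2(g\eta)=(I+\mathcal O_2(\eta))D_1,\qquad -D_2+\Gamma D_1\Gamma^T+\mathcal O_2(g\eta)=-D_2(I+\mathcal O_2(\eta)).
$$

A symmetric matrix $(I+U)D_1$ with $\|U\|<1$ is positive definite. Indeed, it is congruent to the symmetric matrix $D_1^{-1/2}(I+U)D_1^{1/2}$, which is similar to $I+U$. In the same way, the second block is negative definite.

The required eigenspace is thus spanned by $(I+\Delta)^{-1}\left[\begin{smallmatrix}I\\G'\end{smallmatrix}\right]$, which gives $G=G'-\Delta_{21}+\mathcal O_F(\eta^2)$. Substituting $\Delta_{21}=\mathcal R(D_2\Delta_{21}+\Delta_{21}D_1)$ completes the proof. □

## 3 An explicit bound for perturbations of any size

The fast algorithm [8, Algorithm 2] factors $X=Q_0R_0$ with orthonormal $Q_0\in\mathbb R^{d\times n}$. It computes the dominant subspace $Z$ for the data $R_0$ and returns $V'=Q_0Z$. Let $g'$ be the gap of this reduced problem. Eigenvectors of $(e^A,e^B)$ with eigenvalue different from $1$ lie in $\operatorname{span}\{X\}$, so $V'=V$ whenever $\lambda_r>1$.

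**Theorem 3.1** (i) *If $g>0$, then for every $E$,*

$$
\|\sin\Theta(V,\underline V)\|_F\le\frac{36\chi}{g}\|E\|_4\le\frac{36\chi}{g}\|E\|_F .
$$

(ii) *If $X$ and $\underline X$ have full column rank and $g'>0$, then*

$$
\|\sin\Theta(V',\underline V')\|_F\le\Big(\frac{50\chi}{g'}+\frac1{\sigma_{\min}(X)}\Big)\|E\|_F .
$$

*Proof* (i) Let $t=\|P+aE_P\|_4$. Then $\|t^2\underline A-A\|_F\le(1+t)a\|E\|_4$. In an inner product space, $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/(\|x\|+\|y\|)$ [3]. Hence

$$
\|\underline A-A\|_F\le\frac{2(1+t)}{1+t^2}\,a\|E\|_4\le\eta:=(1+\sqrt2)\chi\|E\|_4,
$$

and likewise $\|\underline B-B\|_F\le\eta$. As in [16], consider $M=e^{-B/2}e^Ae^{-B/2}$, whose eigenvalues are the $\lambda_i$. From $\|e^{\underline A}-e^A\|_F\le e\eta$ and $\|e^{-\underline B/2}-e^{-B/2}\|_F\le\eta/2$ we get

$$
\|\underline M-M\|_F\le2e\eta.\tag{3.1}
$$

Let $U,\underline U$ be orthonormal bases of the dominant eigenspaces of $M,\underline M$. Let $\Pi,\underline\Pi$ be their projectors, and put $s=\|\sin\Theta(U,\underline U)\|_F$. The curvature argument of [13] gives

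$$
gs^2\le\langle M,\Pi-\underline\Pi\rangle\le\langle\underline M-M,\underline\Pi-\Pi\rangle\le2\sqrt2\,e\eta s .
$$

Now $V$ spans $e^{-B/2}U$, and $\underline V$ spans $e^{-\underline B/2}\underline U$, whose singular values are at least $e^{-1/2}$. Since $g\le e-e^{-1}$,

$$
\|\sin\Theta(V,\underline V)\|_F\le\sqrt e\,\|(I-VV^T)e^{-\underline B/2}\underline U\|_F\le\sqrt e\,(s+\eta/2)\le35.3\,\chi\|E\|_4/g .
$$

(ii) The output does not depend on the orthonormal basis chosen for $\operatorname{span}\{\underline X\}$. Choose $\underline Q_0$ so that $C_0=\underline Q_0^TQ_0$ is symmetric positive semidefinite, and let $\Pi_0=I-\underline Q_0\underline Q_0^T$. Since $(I-C_0)^2\preceq I-C_0^2$ and $\Pi_0X=-\Pi_0E$,

$$
\|\underline R_0-R_0\|_F\le\|\underline Q_0^TE\|_F+\|(I-C_0)R_0\|_F\le\|\underline Q_0^TE\|_F+\|\Pi_0E\|_F\le\sqrt2\|E\|_F .
$$

The estimate in (i), applied to $R_0$, gives $\|\sin\Theta(Z,\underline Z)\|_F\le50\chi\|E\|_F/g'$. By eigenvalue interlacing,

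$$
\|\sin\Theta(Q_0Z,\underline Q_0Z)\|_F^2=r-\|Z^TC_0Z\|_F^2\le n-\|C_0\|_F^2=\|\Pi_0Q_0\|_F^2\le\frac{\|E\|_F^2}{\sigma_{\min}^2(X)} .
$$

The triangle inequality completes the proof. □

**Remark 3.1** As $\varepsilon\to0$, the chordal gap $\delta$ in (1.1) tends to a number at most $g'$. Moreover, $50<8e^2$. For $\|X\|_F=1$, both coefficients in (ii) are therefore smaller than their counterparts in (1.1). The coefficient that contains the gap is smaller by a factor of at least $\chi/\sigma_{\min}(X)\ge\sqrt n$.

## 4 Stability analysis: the exact order of the error

The analysis has four steps. The first two expand the error with a uniformly controlled remainder. The last two show that each term of the expansion attains its bound.

Put $R_P=h(A)P$ and $N_P=h(A)^{-1}AP$. Then

$$
R_P\widehat P^T=Ae^A,\qquad R_PN_P^T=A^2,\qquad\|R_P\|_4\le e,\qquad\|N_P\|_F\le\|AP\|_F\le1.\tag{4.1}
$$

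For every vector $u$, the norms $\|R_P^Tu\|$ and $\|N_P^Tu\|$ are $\mathcal O(\|P^Tu\|)$, and $\|Au\|\le\|P^Tu\|\le\|\widehat P^Tu\|$. Define $R_Q$ and $N_Q$ likewise. For $U=[U_P,U_Q]$, let

$$
\pi U=\big[\,U_P-\langle N_P,U_P\rangle R_P,\ \ U_Q-\langle N_Q,U_Q\rangle R_Q\,\big].
$$

In the first two steps we fix $\star\in\{2,F\}$ and assume that

$$
\|E_P\|_F,\|E_Q\|_F\le\varepsilon,\qquad \phi:=\phi_\star(\varepsilon)\le c_0,
$$

where $c_0$ is a small absolute constant. By (2.2), $\chi\varepsilon\lesssim\phi^{1/2}$.

**(1) The perturbation of $Y$.**

Let $\alpha=a\varepsilon$. We have $|\langle AP,aE_P\rangle|\le\|P\|\alpha$ and

$$
\|P+aE_P\|_4^4=1+4\langle AP,aE_P\rangle+\mathcal O(\|P\|^2\alpha^2+\alpha^4).
$$

Hence (2.1) gives

$$
\underline P-P=aE_P+\big(s_P-\langle AP,aE_P\rangle\big)P+\mathcal O_F(\alpha^2),\qquad |s_P|\lesssim\|P\|^2\alpha^2+\alpha^4 .
$$

In particular $\|\underline P-P\|_4\lesssim\alpha$. The same holds for $Q$. Let $U=[\Psi'_P[E_P],\Psi'_Q[E_Q]]$. By Lemma 2.1, $\Psi_P'[P]=R_P$ and $\langle N_P,U_P\rangle=\langle AP,E_P\rangle$. Consequently $\underline Y=Y+Z\Omega$, where

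$$
Z=\pi U+[s_PR_P/a,\ s_QR_Q/b]+\mathcal O_F(\chi\varepsilon^2).\tag{4.2}
$$

Thus $\|Z\|_4,\|\pi U\|_4\lesssim\varepsilon$ and $\|Z-\pi U\|_4\lesssim\chi\varepsilon^2$.

When $\star=F$, we also need

$$
|s_P|\zeta_A+|s_Q|\zeta_B\lesssim\phi^{4/3}.\tag{4.3}
$$

The definition of $\kappa_F$ gives $\|P\|^3\alpha\zeta_A\le\phi$. We claim that $\alpha^4\zeta_A\lesssim\phi^2$.

- If $\|\widehat P^TT^{-1}\widehat P\|\ge\frac12$, then $a\lesssim\|P\|\kappa$. So $\alpha\lesssim\|P\|\phi$, and $\alpha^4\zeta_A\lesssim\phi^4$.
- Otherwise the block $I-\widehat P^TT^{-1}\widehat P$ of $S$ has norm at least $\frac12$. So $a^2\le2g\nu$, and $\alpha^4\zeta_A\lesssim\alpha^2\nu\varepsilon^2\lesssim\phi^2$.

This proves the claim, and then

$$
\|P\|^2\alpha^2\zeta_A=(\|P\|^3\alpha\zeta_A)^{2/3}(\alpha^4\zeta_A)^{1/3}\lesssim\phi^{4/3}.
$$

For $Q$, use the block $-\mu(I+\mu\widehat Q^TT^{-1}\widehat Q)$ of $S$ and the threshold $1/(2\mu)$. This proves (4.3).

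**(2) The perturbation of the eigenspace.**

Let $\Delta_0=T^{-1}YJ\Omega Z^T$. Completing the square gives the exact identity

$$
e^{\underline A}-\mu e^{\underline B}=(I+\Delta_0)^TT(I+\Delta_0)+Z\Omega S\Omega Z^T.
$$

Also, $e^{\underline B}-e^B=b(Z_Q\widehat Q^T+\widehat QZ_Q^T)+b^2Z_QZ_Q^T$. We apply Lemma 2.3 with

$$
\Delta=W^{-1}\Delta_0W,\qquad N=W^TZ\Omega S\Omega Z^TW,\qquad M=W^T(e^{\underline B}-e^B)W .
$$

By (2.2), we may take $\eta\asymp\phi$. It follows that $\underline\lambda_r>\mu>\underline\lambda_{r+1}$ and that $\underline V$ spans $W_1+W_2G$, where

$$
G=G_1(Z)+G_2(Z)+\mathcal O_F(\phi^2).
$$

With $\mathcal G_P(U)=\mathcal R\big(W_2^T(U\widehat P^T+\widehat PU^T)W_1\big)$, and $\mathcal G_Q$ defined likewise, the linear and quadratic parts are

$$
G_1(Z)=a\,\mathcal G_P(Z_P)-b\,\mathcal G_Q(Z_Q)\Lambda_1,
$$

$$
G_2(Z)=\mathcal R\big(W_2^TZ\Omega S\Omega Z^TW_1-b^2W_2^TZ_QZ_Q^TW_1D_1\big).
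$$

In the formula of Lemma 2.3, $G_1(Z)$ consists of terms $\mathcal R(\,\cdot\,D_1)$ and $\mathcal R(D_2\,\cdot\,)$ applied to blocks of $\Delta$, $\Delta^T$ and the linear part of $M$. So Lemma 2.2 and (2.2) give, for all $Z$ and $Z'$,

$$
\|G_1(Z)\|_4\lesssim\kappa\|Z\|_4,\qquad\|G_1(Z)\|_F\lesssim\kappa\|Z\|_F,\tag{4.4}
$$

$$
\|G_2(Z)-G_2(Z')\|_F\lesssim(\nu+\chi^2)(\|Z\|_4+\|Z'\|_4)\|Z-Z'\|_4 .\tag{4.5}
$$

By (4.1),

$$
\|G_1([R_P,0])\|_F=2a\zeta_A,\qquad\|G_1([0,R_Q])\|_F\asymp b\zeta_B.\tag{4.6}
$$

We now replace $Z$ by $\pi U$. By (4.5), this changes $G_2$ by $\mathcal O_F(\phi^{3/2})$. By (4.4), it changes $G_1$ by $\mathcal O_2(\kappa\chi\varepsilon^2)=\mathcal O_2(\phi^{3/2})$. When $\star=F$, (4.2)–(4.4) and (4.6) show that the change in $G_1$ is $\mathcal O_F(\phi^{4/3})$. Therefore

$$
G=G_1(\pi U)+G_2(\pi U)+\mathcal O_\star(\phi^{4/3}).\tag{4.7}
$$

The same estimates give $\|G_1(\pi U)\|_\star\lesssim\kappa_\star\varepsilon$ and $\|G_2(\pi U)\|_F\lesssim\phi$, so $\|G\|_\star\lesssim\phi$. The singular values of $W_1+W_2G$ and of $(I-VV^T)W_2$ are all $\asymp1$. Hence

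$$
\|\sin\Theta(V,\underline V)\|_\star\asymp\|G\|_\star\lesssim\phi.\tag{4.8}
$$

**(3) A lower bound for the linear term.**

The normalization removes one direction from each of $P$ and $Q$. We must show that it does not remove the most harmful perturbations.

**Lemma 4.1** *If $d>n$, then $m_\star:=\max_{\|U\|_F\le1}\|G_1(\pi U)\|_\star\gtrsim\tau\kappa_\star$.*

*Proof* A unit vector annihilated by $X^T$ is an eigenvector with eigenvalue $1$. Choose $W$ so that some column $w_k$ is such a vector, with $k\in\{r,r+1\}$ if $1\in\{\lambda_r,\lambda_{r+1}\}$. Let

$$
m=\max_{\|U\|_F\le1}\|\mathcal G_P(U-\langle N_P,U\rangle R_P)\| .
$$

We first prove that

$$
m\gtrsim\tau\|T^{-1}\widehat P\|.\tag{4.9}
$$

*Test pairs.* Call $(x,y)$ a test pair if, for some unit vector $v$,

$$
x=W_1(\Lambda_1-\lambda_{r+1}I)^{-1}v,\ \ y=w_{r+1},\qquad\text{or}\qquad x=W_2(\lambda_rI-\Lambda_2)^{-1}v,\ \ y=w_r .
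$$

Put $\Gamma=xy^T+yx^T$. Then $\langle\Gamma\widehat P,U\rangle$ is the value of the bilinear form $\mathcal G_P(U)$ at two unit vectors. Hence

$$
m\ge\|\Gamma\widehat P-\gamma N_P\|_F,\qquad\gamma=\langle\Gamma\widehat P,R_P\rangle=\operatorname{tr}(\Gamma Ae^A).\tag{4.10}
$$

Let $\hat x,\hat y$ be the normalizations of $x,y$. Since $x^Te^By=0$,

$$
|\hat x^T\hat y|=\big|\hat x^T\big(I-\tfrac2{e+1}e^B\big)\hat y\big|\le\tfrac{e-1}{e+1}<\tfrac12 .
$$

Thus $\Gamma=c_+u_+u_+^T-c_-u_-u_-^T$, where $c_\pm\asymp\|x\|$ and $u_\pm$ are the orthonormal vectors parallel to $\hat x\pm\hat y$. Both $\hat x$ and $\hat y$ have components of modulus at least $\frac12$ along $u_+$ and $u_-$.

Put $q_\pm=u_\pm^TAe^Au_\pm$ and $\theta_\pm=1-\|Au_\pm\|^2$, so that $\gamma=c_+q_+-c_-q_-$. Pair the matrix in (4.10) with $\pm u_\pm u_\pm^TR_P$, whose Frobenius norm is at most $e$. By (4.1),

$$
e\,m\ge c_\pm q_\pm\theta_\pm+c_\mp q_\mp(1-\theta_\pm).\tag{4.11}
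$$

Call the pair *regular* if $\theta_+,\theta_-\ge\frac1{16}$. For a regular pair, (4.11) gives $|\gamma|\lesssim m$. Then (4.10) gives

$$
m\gtrsim\|\Gamma\widehat P\|_F\gtrsim\|x\|\max\{\|\widehat P^T\hat x\|,\|\widehat P^T\hat y\|\}.\tag{4.12}
$$

If the pair is not regular, say $\theta_+<\frac1{16}$, then $\|Au_-\|^2\le\theta_+$ because $\|A\|_F=1$. In that case

$$
\|A\hat x\|,\ \|A\hat y\|\ge\tfrac{\sqrt{15}}8-\tfrac14>\tfrac15.\tag{4.13}
$$

*Choice of the pair.* We have $T^{-1}=WD^{-1}W^T$, $\Lambda_1-\lambda_{r+1}I\preceq2D_1$ and $\lambda_rI-\Lambda_2\preceq2D_2$. So some test pair satisfies $\|\widehat P^Tx\|\gtrsim\|T^{-1}\widehat P\|$. If it is regular, (4.12) proves (4.9).

If it is not, (4.13) gives $\|\widehat P^Ty\|\gtrsim1$ for some $y\in\{w_r,w_{r+1}\}$. We then pass to the test pair $(w_r/g,w_{r+1})$. If this pair is regular, (4.12) gives $m\gtrsim1/g\gtrsim\|T^{-1}\widehat P\|$.

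*The remaining case.* Suppose that $(w_r/g,w_{r+1})$ is not regular, say $\theta_+<\frac1{16}$. By (4.13), $\|\widehat P^Tw_r\|\gtrsim1$ and $\|\widehat P^Tw_{r+1}\|\gtrsim1$. So $k\notin\{r,r+1\}$, and therefore $\tau=1-\frac12\|A+B\|$.

A matrix $U=w_kz^T$ satisfies $\langle N_P,U\rangle=0$. If $k>r$, the $(k,r)$ entry of $\mathcal G_P(U)$ is $z^T\widehat P^Tw_r/(\lambda_r-1)$. If $k\le r$, its $(r+1,k)$ entry is $z^T\widehat P^Tw_{r+1}/(1-\lambda_{r+1})$. In both cases $m\gtrsim1$. Since $q_+\ge\|Au_+\|^2>\frac{15}{16}$, combining this with (4.11) yields

$$
m\gtrsim(\theta_++q_-+g)/g.\tag{4.14}
$$

On $\operatorname{span}\{w_r,w_{r+1}\}$, the quotient $u^Te^Au/u^Te^Bu$ varies by at most $g$. At $u_-$ it is at most $1+q_-$. Let $s=1-u_+^TBu_+$. Using $et\le e^t\le1+(e-1)t$ on $[0,1]$ and $u_+^TAu_+\ge1-\theta_+$, we obtain

$$
e(1-\theta_+)\le u_+^Te^Au_+\le(1+q_-+g)\big(e-(e-1)s\big).
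$$

Hence $s\lesssim\theta_++q_-+g$. As $2\tau\le\theta_++s$, (4.14) gives $m\gtrsim\tau/g$. This proves (4.9).

*Conclusion.* The same argument applies to $Q$. Its last step uses the reciprocal quotient, which varies by at most $e^2g$. Since $\kappa\asymp a\|T^{-1}\widehat P\|+b\|T^{-1}\widehat Q\|$, we get $m_F\ge m_2\gtrsim\tau\kappa$.

Finally, take $U=[\Psi'_P[AP]/\|AP\|_F,\,0]$. It has $\|U\|_F\le e$ and $\langle N_P,U_P\rangle=\|AP\|_F$. By (4.4) and (4.6), $a\|AP\|_F\zeta_A\lesssim m_F+\kappa$. The same holds for $B$, so $\kappa_F\lesssim m_F+\kappa\lesssim m_F/\tau$. □

**(4) A lower bound for the quadratic term.**

**Lemma 4.2** *There is $U$ with $\|U\|_F\le1$ such that $\nu\lesssim\|G_2(\pi U)\|+\kappa^2$.*

*Proof* The $(r+1,r)$ entry of $G_2(Z)$ is $w_{r+1}^TZ\Sigma Z^Tw_r/g$, where

$$
\Sigma=\Omega S\Omega-\tfrac g2\operatorname{diag}(0,b^2I)=\operatorname{diag}(a^2I,-\lambda_rb^2I)-\Omega JY^TT^{-1}YJ\Omega .
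$$

The second form gives $\chi^2\lesssim\|\Sigma\|+\kappa^2$, as in (2.2). The first form then gives

$$
\nu\le\|\Sigma\|/g+\chi^2/2\lesssim\|\Sigma\|/g+\kappa^2 .
$$

Let $z$ be a unit vector with $|z^T\Sigma z|=\|\Sigma\|$. Choose $u\in\operatorname{span}\{w_r,w_{r+1}\}$ with $u^Tw_r=u^Tw_{r+1}=1$. Its two coefficients are $\mathcal O(1)$. For $U=uz^T$ and $i\in\{r,r+1\}$, we have $(\pi U)^Tw_i=z-\xi_i$, where the first $p$ entries of $\xi_i$ form the vector $\xi_i^P=\langle N_P,U_P\rangle R_P^Tw_i$.

Let $\beta=\max\{\|P^Tw_r\|,\|P^Tw_{r+1}\|\}\le1$. Then $\|\xi_i^P\|\lesssim\beta^2$. Since $w_i=\pm\frac g2T^{-1}e^Bw_i$, we also have $a\beta\lesssim g\kappa$. By the second form of $\Sigma$, its first $p$ columns have norm $\mathcal O(a^2+a\kappa)$. Their product with $\xi_i^P$ therefore has norm

$$
\mathcal O(a^2\beta^2+a\kappa\beta^2)=\mathcal O(g\kappa^2).
$$

The last $q$ columns are treated in the same way. Thus $\|\xi_i\|\lesssim1$ and $\|\Sigma\xi_i\|\lesssim g\kappa^2$, and so

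$$
|(z-\xi_{r+1})^T\Sigma(z-\xi_r)|\ge\|\Sigma\|-Cg\kappa^2 .
$$

Dividing by $g$ and rescaling $U$ proves the lemma. □

The four steps give the main theorem.

**Theorem 4.1** *There are absolute constants $c_0,c,C>0$ such that the following holds whenever $g>0$, $\varepsilon>0$ and $\star\in\{2,F\}$.*

(a) *For arbitrary $F$ and $H$,*

$$
\omega_\star(\varepsilon)\le C\min\{1,\ \kappa_\star\varepsilon+\nu\varepsilon^2\}.
$$

*If $\|E\|_F\le\varepsilon$ and $\phi_\star(\varepsilon)\le c_0$, then also $\underline\lambda_r>\mu>\underline\lambda_{r+1}$.*

(b) *If $d>n$ and $\ell>0$, then*

$$
\omega_\star(\varepsilon)\ge c\,\tau\min\{\tau^3,\ \phi_\star(\ell\varepsilon)\}.
$$

(c) *Consider EDA with $d>n$. If $r=K-1$, or if one of the scatter matrices has stable rank $\|\cdot\|_F^2/\|\cdot\|^2\ge2$, then*

$$
c\min\{1,\kappa_\star\varepsilon+\nu\varepsilon^2\}\le\omega_\star(\varepsilon)\le C\min\{1,\kappa_\star\varepsilon+\nu\varepsilon^2\}.
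$$

*Proof* (a) If $\phi_\star(\varepsilon)\le c_0$, both claims were proved in Step (2). Otherwise the bound holds for $C\ge1/c_0$.

(b) Let $t\le\ell\varepsilon$ satisfy $\phi:=\phi_\star(t)\le c_0$. Given $U$ with $\|U\|_F\le1$, take

$$
E=\pm t\,\big[(\Psi_P')^{-1}U_P,\ (\Psi_Q')^{-1}U_Q\big]L^\dagger .
$$

By Lemma 2.1, $\|E\|_F\le\varepsilon$ and $\|E_P\|_F,\|E_Q\|_F\le t$. By (4.7),

$$
G=\pm tG_1(\pi U)+t^2G_2(\pi U)+\mathcal O_\star(\phi^{4/3}).
$$

Take the sum and the difference over the two signs, and use (4.8). This gives

$$
t\|G_1(\pi U)\|_\star+t^2\|G_2(\pi U)\|_\star\lesssim\omega_\star(\varepsilon)+\phi^{4/3}.
$$

Lemmas 4.1 and 4.2, together with $\kappa^2t^2\le\phi^2$, now yield $\tau\phi\le C_1(\omega_\star(\varepsilon)+\phi^{4/3})$ for an absolute constant $C_1$. Put $c_1=\min\{c_0,(2C_1)^{-3}\}$ and choose $t$ so that $\phi=\min\{c_1\tau^3,\phi_\star(\ell\varepsilon)\}$. Then $\omega_\star(\varepsilon)\ge\tau\phi/(2C_1)$.

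(c) Here $\ell=1$. The matrix $e^A-e^B=\widehat P\widehat P^T-\widehat Q\widehat Q^T$ has at most $K-1$ positive and at most $n-K$ negative eigenvalues. Hence $\lambda_K=1$, and $\tau=1$ when $r=K-1$. Under the stable rank assumption, $\tau\ge\frac12(1-2^{-1/2})$. In both cases the claim follows from (a) and (b). □

Theorem 3.1(i) removes $\sigma_{\min}(X)$ from (1.1). For the usual choice of $r$, Theorem 4.1 allows us to remove the gap instead.

**Corollary 4.1** *Let $XL$ have full column rank, let $d>p+q$ and $r=p$, and put $\sigma=\sigma_{\min}(XL)$. Then*

$$
\omega_2(\varepsilon)\le C\varepsilon/\sigma,\qquad\omega_F(\varepsilon)\le Cr^{1/4}\varepsilon/\sigma .
$$

*In particular, for EDA with $d>n$, linearly independent samples and $r=K-1$,*

$$
\omega_2(\varepsilon)\le C\varepsilon\min\{\chi/g,\ 1/\sigma_{\min}(X)\}.
$$

*Proof* Write $Y=Y_0\Omega$ with $Y_0=XL\operatorname{diag}(\psi(P^TP),\psi(Q^TQ))$. Since $\psi\ge1$, we have $\sigma_{\min}(Y_0)\ge\sigma$. The matrix $e^A-e^B$ has exactly $p$ positive and $q$ negative eigenvalues, so $\lambda_r>1=\lambda_{r+1}$. Thus $YJY^T=T+\frac g2I$, and

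$$
(T^{-1}YJ\Omega)Y_0^T=I+\tfrac g2T^{-1},\qquad Y_0(\Omega S\Omega)Y_0^T=-\tfrac g2\big(I+\tfrac g2T^{-1}\big).
$$

Since $\|T^{-1}\|\le2/g$, we obtain $\kappa\le2/\sigma$ and $\nu\le1/\sigma^2$. The matrices in (4.6) have rank at most $r$, so (4.4) gives $\kappa_F\lesssim r^{1/4}\kappa$. Now apply Theorem 4.1(a). For EDA, use $\sigma\ge\sigma_{\min}(X)$ and Theorem 3.1(i). □

**Remark 4.1** The columns of $Y$ lie in $\operatorname{span}\{X\}$, which is invariant under $T$. So $\kappa_\star$, $\nu$ and $\tau$ can be obtained from the reduced problem, at the same $\mathcal O(dn^2)$ cost as the fast algorithm of [8]. For EDA with $d>n$ and $r\le K-1$ we have $\mu>1$. By Theorem 4.1(a), the fast algorithm then returns exactly $\underline V$ whenever $\phi_\star(\varepsilon)\le c_0$.

## 5 Examples

In both examples, $s$ is a small positive parameter and $\mathbf e_i$ is the $i$-th coordinate vector.

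**Example 5.1** (The quadratic term is necessary.) Consider EDA with $K=5$, $n=7$, $d=8$ and $r=2$. Let

$$
A=\operatorname{diag}\big(f,\ s+s^{3/2},\ s-s^{3/2},\ \tfrac12,\ 0,0,0,0\big),\qquad B=\operatorname{diag}\big(0,0,0,\ \tfrac12,\ \tfrac{\sqrt3}2,\ 0,0,0\big),
$$

where $f>0$ is chosen so that $\|A\|_F=1$. Let $P$ and $Q$ consist of the nonzero columns of $A^{1/2}$ and $B^{1/2}$, and set $X=[P,Q]L^T$. Then $a=b=1$, $\tau=\frac12$, $g\asymp s^{3/2}$ and $\mu-1\asymp s$.

The first five diagonal entries of the diagonal matrix $T$ have moduli of orders $1,s^{3/2},s^{3/2},s,1$. The rows of $Y$ are mutually orthogonal. The first five have norms of orders $1,s^{1/2},s^{1/2},1,1$, and the others vanish. Hence

$$
\kappa_2\asymp\kappa_F\asymp s^{-1},\qquad\|S\|\asymp s^{-1},\qquad\nu\asymp s^{-5/2}.
$$

By Theorem 4.1, $\omega_\star(\varepsilon)\asymp\min\{1,\ \varepsilon/s+\varepsilon^2/s^{5/2}\}$. The first-order condition number is thus of order $1/s$. At $\varepsilon=s^{5/4}$ it predicts an error of order $s^{1/4}$, whereas the worst-case error is of order one. By continuity, the same happens for nearby $X$ of full column rank.

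**Example 5.2** (The assumption $\ell>0$ cannot be dropped.) Let $d=4$, $r=2$, $X=[\mathbf e_1,\mathbf e_2,\mathbf e_3]$, and

$$
F=\operatorname{diag}(f,\tfrac12+s,0),\qquad H=\operatorname{diag}(0,\tfrac12,\tfrac{\sqrt3}2),
$$

where $f>0$ is chosen so that $\|F\|_F=1$. The eigenvalues are $e^f,e^s,1,e^{-\sqrt3/2}$. So $V=[\mathbf e_1,\mathbf e_2]$, $\tau=1$ and $g'\asymp1$.

If $\|E\|_F\le cs$, then $\underline\lambda_2>1$ by (3.1). Hence $\underline V=\underline V'$, and Theorem 3.1(ii) gives $\omega_2(cs)\lesssim s$. Now multiply the first sample by $1+2s$. This leaves $B$ unchanged and turns the second diagonal entry of $A$ into $\frac12-\frac s2+\mathcal O(s^2)$. So $\underline V=[\mathbf e_1,\mathbf e_4]$ and $\omega_2(2s)=1$. No function of the form $\min\{1,k_1\varepsilon+k_2\varepsilon^2\}$ can match this jump up to absolute constants.

## 6 Conclusion

The product of the reciprocal gap and $1/\sigma_{\min}(X)$ in the stability theorem of [8] can be replaced by a sum, with no remainder. For all fixed graph matrices, the worst-case error is at most a constant times $\min\{1,\kappa_\star\varepsilon+\nu\varepsilon^2\}$. For undersampled EDA with a spectral gap, this is its exact order at every noise level, provided that $r=K-1$ or one scatter matrix has stable rank at least two.

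We have not optimized the constants or the power of $\tau$ in Theorem 4.1. When the ranges of $F$ and $H$ overlap, we prove only upper bounds, and Example 5.2 shows that an exact description must take a different form.
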